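\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\TO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Test}{\mathrm{Test}}

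\title{Private Second-Order Stationary Points\\ from Moment Bounds Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Talwar (2024) showed that an $\alpha$-second-order stationary point (SOSP) of a population loss can be found under differential privacy with $\alpha=\TO(n^{-1/3}+(\frac{\sqrt d}{n\eps})^{1/2})$. They assume that every sample loss has a bounded gradient, a bounded Hessian and a Lipschitz Hessian. We remove all three almost-sure conditions. We assume a $p$-th moment of the sample gradient and a $q$-th moment of the sample Hessian at each point, and a Lipschitz Hessian for the population loss only. Our polynomial-time algorithm returns a single $\alpha$-SOSP with $\alpha=\TO(n^{-1/2}+(\frac{\sqrt d}{n\eps})^{\theta})$ for an explicit $\theta=\theta(p,q)$. Both terms improve on the earlier rate whenever $2/p+1/q<1$. For instance, bounded gradients and mean-squared smoothness give $\theta=4/7$. Whenever $2/p-1/q\ge1$, we prove that the rate is minimax optimal up to logarithms. With $d$ in place of $\sqrt d$, the upper and lower bounds extend to pure differential privacy.
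\end{abstract}

\section{Introduction}

A model trained on personal records can leak them, and differential privacy (DP) \citep{DMNS06} is the accepted way to rule this out. Two datasets are neighbors if one arises from the other by replacing one record. An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if
\[
\Pr[\mathcal A(\cD)\in E]\le e^{\eps}\Pr[\mathcal A(\cD')\in E]+\delta
\]
for all neighbors $\cD,\cD'$ and all events $E$. The case $\delta=0$ is called pure DP.

We are given $n$ independent samples from an unknown distribution $\cP$, and we want to optimize
\[
F(x):=\E_{z\sim\cP}f(x;z),\qquad x\in\R^d,
\]
privately. When $F$ is not convex, a global minimizer is out of reach of efficient algorithms. A small gradient is attainable, but it does not exclude saddle points. We therefore ask in addition that the Hessian be nearly positive semidefinite.

Private algorithms for this task calibrate their noise to worst-case bounds on the derivatives of each sample loss \citep{GLOT23,GW23,LT24,Tao25}. Such bounds already fail for a single sigmoid unit with Gaussian inputs. Non-private stochastic optimization usually works with moments instead: a bounded variance and mean-squared smoothness \citep{Fang18,Arj23}. This paper asks what privacy costs under conditions of that kind.

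\subsection{Our Main Result}

\begin{definition}[SOSP, \citealp{NP06}]
Suppose $\nabla^2F$ is $\rho$-Lipschitz. A point $x$ is an $\alpha$-SOSP of $F$ if $\|\nabla F(x)\|\le\alpha$ and $\nabla^2F(x)\succeq-\sqrt{\rho\alpha}\,I$.
\end{definition}

Suppose that almost every $f(\cdot;z)$ is Lipschitz, smooth and Hessian Lipschitz. \citet{LT24} give a private algorithm whose list of outputs contains an $\alpha$-SOSP with
\begin{equation}\label{eq:old}
\alpha=\TO\Big(\frac1{n^{1/3}}+\Big(\frac{\sqrt d}{n\eps}\Big)^{1/2}\Big).
\end{equation}
This equals the first-order rate of \citet{Arora23}, and \citet{Xu26} recently obtained it for minimax problems. It is the best published polynomial-time bound that we know of.

We assume only that, at each $x$, the sample gradient has a bounded $p$-th moment and the sample Hessian a bounded $q$-th moment, where $1<p\le\infty$ and $2\le q\le\infty$. Only $F$ needs a Lipschitz Hessian. See Assumption~\ref{as:main} for the exact conditions. Write $p'=p/(p-1)$ and $q'=q/(q-1)$, with $\infty'=1$. Theorem~\ref{thm:main} gives a polynomial-time $(\eps,\delta)$-DP algorithm that returns one point, which with high probability is an $\alpha$-SOSP for
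\begin{equation}\label{eq:new}
\alpha=\TO\Big(\frac1{\sqrt n}+\Big(\frac{\sqrt d}{n\eps}\Big)^{\theta}\Big),
\qquad
\frac1\theta=p'+\max\Big\{0,\;1-\frac{p'}{2q'}\Big\}.
\end{equation}
The table lists some cases.

\begin{center}
\begin{tabular}{lll}
\toprule
sample gradients & sample Hessians & $\theta$\\
\midrule
bounded & bounded & $2/3$\\
bounded & two moments (mean-squared smoothness) & $4/7$\\
$p\ge2$ moments & bounded & $(2p-2)/(3p-2)$\\
$p\ge2$ moments & $p$ moments & $(2p-2)/(3p-1)$\\
$p\le2$ moments & $q$ moments, $2/p-1/q\ge1$ & $1-1/p$ (optimal)\\
\bottomrule
\end{tabular}
\end{center}

We highlight three consequences.
\begin{itemize}
\item \emph{A better rate from weaker hypotheses.} We have $\theta>1/2$ exactly when $2/p+1/q<1$. In this whole region, \eqref{eq:new} improves both terms of \eqref{eq:old}. The setting of \citet{LT24} lies inside the corner $p=q=\infty$.
\item \emph{Optimality for heavier tails.} When $2/p-1/q\ge1$, no private algorithm improves on \eqref{eq:new} by more than logarithms, even if it only seeks a small gradient (Proposition~\ref{prop:lower}). The two regions meet at $(p,q)=(2,\infty)$, where $\theta=1/2$.
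\item \emph{Pure privacy.} For $\delta=0$, the bound \eqref{eq:new} holds in polynomial time with $d$ in place of $\sqrt d$ (Corollary~\ref{cor:pure}). It is again optimal when $2/p-1/q\ge1$.
\end{itemize}

The price is running time. The algorithm of \citet{LT24} reads each sample once, whereas ours makes polynomially many passes. We also do not know whether $\theta$ is optimal when $2/p-1/q<1$.

\subsection{Overview of Techniques}

One cannot simply clip the gradients and invoke a theorem for bounded losses. The clipped field need not be a gradient, and the clipping level would multiply the sampling error. Discarding samples with large Lipschitz constants does not work either, since under pointwise moment bounds all these constants may be infinite.

\paragraph{Clipping scale by scale.}
Our outer loop alternates normalized gradient steps with negative-curvature steps of random sign; steps of the latter kind are used by \citet{AZ18}. The path has expected length $O(1/\alpha)$. Along it we keep one anchor for each dyadic distance $\ell$ and estimate gradient differences between anchors. This combines the drift rule of \citet{GLOT23} with the trees of gradient differences used by \citet{Arora23}.

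A difference at scale $\ell$ is needed about $1/(\alpha\ell)$ times. To keep its bias below $\alpha$, we clip it at about $\alpha(\ell/\alpha)^{q'}$. A gradient computed from scratch is clipped at about $\alpha^{1-p'}$. We restart from scratch at the scale where these two levels agree, and that scale determines $\theta$.

\paragraph{Reusing samples at the price of the variance.}
All estimates at one scale use the same samples, so $k$ estimates cost a factor $\sqrt k$ in privacy. The iterates then depend on those samples and may overfit them. For $[0,1]$-valued queries, \citet{Grib26} recently showed that $\TO(\sqrt k/\alpha+1/\alpha^2)$ samples suffice to answer $k$ adaptive queries. They reweight a hierarchy of sample blocks, show that corrections become rarer along the hierarchy, and compare with reference weights built from likelihood ratios. We use these three ideas.

After clipping, the range of our queries is far larger than their standard deviation. We therefore need a version whose sampling term depends only on the variance. In our version each correction moves two adjacent blocks toward each other. The unknown population mean then cancels from the progress inequality, and the remaining quadratic term is controlled by the variance.

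\paragraph{Negative curvature.}
Overfitting can also hide a direction of negative curvature that the algorithm never queries. We therefore compare blocks in operator norm, after clipping the eigenvalues of each sample Hessian. A correction along a direction $v$ would reveal about $d$ bits on the data, which is too much. Instead we correct along two noisy copies of $v$. They carry only $\sqrt d$ nats, and they give an unbiased estimate of the quadratic form with about the same second moment. This $\sqrt d$ compression comes from communication complexity \citep{Raz99,GS18}.

\subsection{Other Related Work}

For the \emph{empirical} risk with bounded derivatives, the exponent $2/3$ is known \citep{TC22,Arora23,GLOT23}. Given \citet{Grib26}, it is natural to expect the same exponent for the population. Our focus is the regime of finite moments. On a bounded domain, \citet{LUW24} improve the earlier rates in low dimension with an exponential-time warm start. \citet{Tao25} also output a single SOSP, with privacy exponent $2/5$. Without privacy, \citet{Arj20} study SOSPs under variance bounds on stochastic gradients and Hessians.

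Private estimation under moment bounds goes back to \citet{BD14}. In optimization it has been studied mainly for convex losses \citep{KLZ22,LR23,ALT24}, including under pure DP \citep{Lowy26}. The trade-off between clipping bias and noise that we use at each scale is the standard one from that literature.

\section{Preliminaries}

The symbol $\|\cdot\|$ is the Euclidean norm on vectors and the spectral norm on matrices. For symmetric $H$ we put $|H|=(H^2)^{1/2}$. We write $\cP X=\E_{z\sim\cP}X(z)$ and $\|X\|_{L^s}=(\cP\|X\|^s)^{1/s}$. Algorithms use real arithmetic and can evaluate $\nabla f$ and $\nabla^2f$. The notation $\TO$ hides polylogarithmic factors. These may depend on $p$, but they are uniform over $p,q\ge2$.

\begin{definition}[zCDP, \citealp{BS16}]
An algorithm is $\psi$-zCDP if, for every $s>1$, the R\'enyi divergence of order $s$ between its outputs on any two neighbors is at most $s\psi$.
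\end{definition}

\subsection{Other Techniques}

\begin{lemma}[\citealp{BS16}]\label{lem:zcdp}
Adding $\cN(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $\Delta$ is $\frac{\Delta^2}{2\sigma^2}$-zCDP. The parameters add under adaptive composition and do not grow under post-processing. A $\psi$-zCDP algorithm is $(\psi+2\sqrt{\psi\ln(1/\delta)},\delta)$-DP for every $\delta>0$.
\end{lemma}

\begin{lemma}[Matrix Bernstein inequality, \citealp{Tropp12}]\label{lem:bern}
Let $Q_1,\dots,Q_m$ be i.i.d.\ symmetric $D\times D$ matrices with $\|Q_i\|\le1$ and $\E Q_i^2\preceq\nu I$. Then for every $\tau>0$,
\[
\Pr\Big[\Big\|\frac1m\sum_iQ_i-\E Q_1\Big\|>\tau\Big]\le2D\exp\Big(-\frac{m\tau^2}{2\nu+4\tau/3}\Big).
\]
\end{lemma}

For a vector $X$, let $\clip_C X$ be its projection onto the ball of radius $C$. For a symmetric matrix $H$, let $\clip_CH$ be obtained by projecting each eigenvalue onto $[-C,C]$. Moment conditions of order $\infty$ always mean almost-sure bounds.

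\begin{lemma}\label{lem:clip}
Let $s\in(1,\infty]$, $A,\xi>0$ and $C=\xi(A/\xi)^{s'}$. If $\|X\|_{L^s}\le A$, then $\|\cP\clip_CX-\cP X\|\le\xi$. If $\cP|H|^s\preceq A^sI$, then $\|\cP\clip_CH-\cP H\|\le\xi$.
\end{lemma}
\begin{proof}
For $s=\infty$ we have $C=A$, and clipping does nothing. Otherwise $(t-C)_+\le t^s/C^{s-1}$ for $t\ge0$. Hence $\|X-\clip_CX\|\le\|X\|^s/C^{s-1}$ and $\pm(H-\clip_CH)\preceq|H|^s/C^{s-1}$. Take expectations and use $A^s/C^{s-1}=\xi$.
\end{proof}

\section{SOSP}

\begin{assumption}\label{as:main}
Let $p\in(1,\infty]$, $q\in[2,\infty]$ and $B,G,M,\rho>0$. Each $f(\cdot;z)$ is twice continuously differentiable, and at every $x$,
\[
\E\|\nabla f(x;z)\|^p\le G^p,\qquad \E|\nabla^2f(x;z)|^q\preceq M^qI .
\]
Further, $\nabla F=\E\nabla f$ and $\nabla^2F=\E\nabla^2f$, the map $\nabla^2F$ is $\rho$-Lipschitz, and a public point $x_0$ satisfies $F(x_0)-\inf F\le B$.
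\end{assumption}

The assumption is used only for utility. Privacy will hold on all datasets.

For a unit vector $v$, Jensen's inequality gives $\|Hv\|^q=(v^\top H^2v)^{q/2}\le v^\top|H|^qv$. Hence $\E(\nabla^2f(x;z))^2\preceq M^2I$. Integrating along a segment and using Minkowski's inequality, we also get
\begin{equation}\label{eq:mss}
\|\nabla f(x;\cdot)-\nabla f(y;\cdot)\|_{L^q}\le M\|x-y\| .
\end{equation}
In particular $\nabla F$ is $M$-Lipschitz. For $q=2$, Fatou's lemma shows that \eqref{eq:mss} in turn implies the Hessian condition. So that case is exactly mean-squared smoothness.

From now on $\gamma=\sqrt{\rho\alpha}$. The next lemma says that both kinds of step gain $\Omega(\alpha)$ per unit of length.

\begin{lemma}\label{lem:descent}
Let $x^+$ be obtained from $x$ in one of the following ways.
\begin{enumerate}
\item[(i)] $x^+=x-\frac{\alpha}{2M}\frac{g}{\|g\|}$, where $\|g\|>3\alpha/4$ and $\|g-\nabla F(x)\|\le\alpha/4$.
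\item[(ii)] $x^+=x\pm\frac\gamma\rho v$ with a uniform sign, where $\|v\|=1$ and $v^\top\nabla^2F(x)v\le-\gamma/2$.
\end{enumerate}
Then $\E F(x^+)\le F(x)-\frac\alpha{12}\|x^+-x\|$.
\end{lemma}
\begin{proof}
In case (i), $\langle\nabla F(x),g/\|g\|\rangle\ge\alpha/2$. By smoothness, $F$ drops by at least $\frac{\alpha^2}{4M}-\frac{\alpha^2}{8M}=\frac\alpha4\|x^+-x\|$. In case (ii), the linear Taylor term has mean zero. The expected drop is at least $\frac{\gamma^3}{4\rho^2}-\frac{\gamma^3}{6\rho^2}=\frac\alpha{12}\cdot\frac\gamma\rho$.
\end{proof}

\subsection{Finding Curvature on Reused Samples}\label{sec:reuse}

One primitive supplies both the directions $v$ and the gradients $g$. It compares the top eigenvalue of a population mean with a threshold.

\begin{definition}
A \emph{query} of dimension $D$ is a pair $(Q,c)$. Here $c\in[-1,1]$, and $Q$ maps each record to a symmetric $D\times D$ matrix of norm at most $1$. An answer is \emph{$\beta$-correct} if either
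\begin{itemize}
\item it is a unit vector $v$ with $v^\top(\cP Q)v\ge c-\beta$, or
\item it is $\bot$, and $\lambda_{\max}(\cP Q)\le c+\beta$.
\end{itemize}
An \emph{analyst} chooses each query from the earlier answers and from coins independent of the data.
\end{definition}

For an empirical matrix we use Algorithm~\ref{alg:test}, a form of the noisy power method \citep{HP14}.

\begin{algorithm}[ht]
\caption{$\Test(A)$, with accuracy $\tau$ and failure probability $\zeta$}\label{alg:test}
\begin{algorithmic}[1]
\State $T=\lceil c_0\tau^{-1}\ln(D/(\tau\zeta))\rceil$ for a large constant $c_0$; $\ \sigma^2=\tau/(10D\ln(4DT/\zeta))$; $\ u_0=0$
\For{$t=1,\dots,T$}
\State $u_t=(I+A/5)u_{t-1}+\cN(0,\sigma^2I)$
\If{$\|u_t\|\ge1$} \Return $u_t/\|u_t\|$\EndIf
\EndFor
\State \Return $\bot$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:test}
Let $A$ be a symmetric $D\times D$ matrix with $\|A\|\le5$, and let $\tau,\zeta\in(0,\frac12]$. With probability at least $1-\zeta$, the test \emph{succeeds}: it returns $v$ with $v^\top Av\ge-\tau$, or it returns $\bot$ and $\lambda_{\max}(A)\le\tau$. If $A$ has sensitivity $\Delta$ in spectral norm, the test is $\TO(D\Delta^2/\tau^2)$-zCDP.
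\end{lemma}

Algorithm~\ref{alg:reuse} turns this into a guarantee for the population. It splits the data into $J$ blocks and answers from the first. Before answering, it adjusts weights until adjacent blocks agree on the query. We write $\Pi$ for pointwise projection onto $[0,2]$.

\begin{algorithm}[ht]
\caption{Answering queries on reused samples}\label{alg:reuse}
\begin{algorithmic}[1]
\State \textbf{Input:} disjoint blocks $S_1,\dots,S_J$ of $m$ samples each; parameters $\tau,\zeta,\eta,K$
\State $\lambda=D^{1/4}$, and $w_j\equiv1$ for all $j$
\For{each query $(Q,c)$}
\State Let $A_j$ denote $\frac1m\sum_{z\in S_j}w_j(z)Q(z)$, always with the current weights
\For{$j=1,\dots,J-1$ and $s\in\{1,-1\}$}\label{ln:sweep}
\State $v=\Test\big(s(A_j-A_{j+1})-2\tau I\big)$ \Comment{a \emph{check} of pair $j$}
\If{$v\ne\bot$} \Comment{a \emph{correction} of pair $j$}
\State Draw $a\sim\cN(\lambda v,I)$ and $b\sim\cN(s\lambda v,I)$ independently
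\State Let $\phi(z)=a^\top Q(z)b/\lambda^2$
\State $w_j\gets\Pi(w_j-\eta\phi)$ and $w_{j+1}\gets\Pi(w_{j+1}+\eta\phi/2)$
\State Abort if this is the $K$-th correction overall; otherwise restart Line~\ref{ln:sweep}
\EndIf
\EndFor
\State Answer $\Test(A_1-cI)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:reuse}
Let $0<\beta\le\nu\le1$, $\psi,\omega\in(0,1]$ and $k\ge1$. Put $k^*=k$ if $D=1$, and $k^*=k+\nu/\beta^2$ otherwise. Algorithm~\ref{alg:reuse} can be run on
\[
\TO\Big(\frac{\sqrt D\,\nu}{\beta^2}+\frac1\beta\sqrt{\frac{Dk^*}{\psi\,\omega}}\Big)
\]
samples so that its interaction with any analyst making at most $k$ queries is $\psi$-zCDP. If every query satisfies $\cP Q^2\preceq\nu I$, then with probability at least $1-5\omega$ all queries receive $\beta$-correct answers. The hidden factor does not depend on $\psi$.
\end{theorem}

We set the parameters as functions of $J$:
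\begin{equation}\label{eq:params}
\begin{gathered}
\tau=\frac\beta{3J},\qquad \eta=\frac{\tau}{12\nu},\qquad R=\frac{12\nu}{\tau^2},\qquad
Z_0=\begin{cases}6k&\text{if }D=1,\\ 8R&\text{if }D>1,\end{cases}\\
K=\lceil Z_0/\omega\rceil,\qquad N=2J(k+K),\qquad \chi=\sqrt D+\ln(2^{J+2}N).
\end{gathered}
\end{equation}
Then we take the least $J\ge2$ with $2^J\ge(2\chi Z_0+1)/\omega^2$. The right side is polynomial in $J,D,k,1/\beta$ and $1/\omega$, so $J=\TO(1)$. Each pass through Line~\ref{ln:sweep} ends in a correction or an answer. Hence $\Test$ is called at most $N$ times.

The analysis concerns the \emph{view} $V$. It consists of the analyst's coins, the answers, the record of which checks led to corrections, and the pairs $(a,b)$. It does not contain the vectors $v$ returned by checks. The view determines all queries, all functions $\phi$ and all weights. Let $K_j$ count the corrections of pair $j$, with $K_0=K_J=0$. Put
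\[
Z=\sum_j2^j\,\E K_j,\qquad \MI_j=\MI(S_j;V),
\]
where $\MI$ is mutual information in nats. The next two lemmas bound these quantities in terms of each other.

\begin{lemma}[Little information gives few corrections]\label{lem:progress}
Suppose that $V$ is $\psi_0$-zCDP with $\psi_0\le1/8$, and that every query satisfies $\cP Q^2\preceq\nu I$. Then
\[
Z\le R\sum_{j=1}^J2^j\min\Big\{1,\frac{4\MI_j}m\Big\}+O\Big(2^JR\big(N\zeta+KD^2e^{-1/(40\psi_0)}\big)\Big).
\]
\end{lemma}

\begin{lemma}[Few corrections give little information]\label{lem:info}
For $j\ge2$,
\[
\MI_j\le\chi\,\E[K_{j-1}+K_j]+2^{-J-1}.
\]
If $D=1$, the same holds for $j=1$ with $k\ln3$ added on the right.
\end{lemma}

Once $m\ge24R\chi$, the two bounds combine to $Z\le Z_0$. The last block is then almost never corrected and almost independent of the view. So it is accurate, and the checks pass its accuracy on to the first block. The proofs are in Appendix~\ref{app:reuse}.

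\subsection{Main Algorithm}\label{sec:main}

Vector means reduce to the case $D=1$ by a randomized Hadamard transform \citep{AC06}.

\begin{lemma}[Vector oracle]\label{lem:vector}
Let $0<\xi\le C$, $\Sigma>0$ and $\psi,\omega\in(0,1]$. There is a $\psi$-zCDP oracle that accepts $k$ adaptively chosen maps $X$ from records to $\R^d$ with $\|X(z)\|\le C$, and uses
\[
\TO\Big(\frac{\Sigma}{\xi^2}+\frac C\xi\sqrt{\frac{dk}{\psi\,\omega}}\Big)
\]
samples. If every query satisfies $\cP\|X\|^2\le\Sigma$, then with probability at least $1-6\omega$ every query receives an answer within $\xi$ of $\cP X$.
\end{lemma}

Fix $0<\alpha\le\min\{G,M^2/\rho\}$. Define the scales
\[
\ell_i=2^{-i}\,\frac\alpha M\Big(\frac G\alpha\Big)^{p'/q'},\qquad 0\le i\le r,
\]
where $r$ is the least index with $M\ell_r\le\alpha/8$. Put
\[
L=\frac{240B}\alpha,\qquad \xi=\frac{\alpha}{16(r+1)},\qquad \omega_0=\frac1{120(r+2)},\qquad \bar p=\min\{p,2\}.
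\]
The clipping levels are
\[
C_0=\xi\Big(\frac G\xi\Big)^{p'},\qquad
C_i=\xi\Big(\frac{M\ell_{i-1}}\xi\Big)^{q'}\quad(1\le i\le r),\qquad
C_H=\frac\gamma8\Big(\frac{8M}\gamma\Big)^{q'}.
\]
We build $r+2$ oracles on disjoint parts of the data. Each has privacy parameter $\psi$ and failure parameter $\omega_0$.
\begin{itemize}
\item For $0\le i\le r$, the oracle $\cO_i$ is that of Lemma~\ref{lem:vector}. It has accuracy $\xi$, bound $C_i$, second moment $\Sigma_i=(2G)^{\bar p}C_i^{2-\bar p}$ and budget $k_i=\lceil1+L/\ell_i\rceil$.
\item The oracle $\cO_H$ is that of Theorem~\ref{thm:reuse}. It has $D=d$, $\beta=\gamma/(8C_H)$, $\nu=M^2/C_H^2$ and budget $k_H=\lceil1+\rho L/\gamma\rceil$.
\end{itemize}
Since $\gamma\le M$ and $1\le q'\le2$, we have $M\le C_H\le8M^2/\gamma$. Thus $\beta\le\nu\le1$, as Theorem~\ref{thm:reuse} requires.

\begin{algorithm}[ht]
\caption{Descent with clipped differences at dyadic scales}\label{alg:main}
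\begin{algorithmic}[1]
\State $x=x_0$
\While{the steps taken so far have total length at most $L$}
\If{this is the first iteration, or $\|x-y_i\|>\ell_i$ for some $i$}
\State Let $i$ be the least such index, with $i=0$ in the first iteration
\If{$i=0$} $E=\cO_0\big(\clip_{C_0}\nabla f(x;\cdot)\big)$
\Else\ $E=E_{i-1}+\cO_i\big(\clip_{C_i}(\nabla f(x;\cdot)-\nabla f(y_{i-1};\cdot))\big)$
\EndIf
\State Set $y_j=x$ and $E_j=E$ for $j=i,\dots,r$
\EndIf
\If{$\|E_r\|>3\alpha/4$}
\State $x\gets x-\frac{\alpha}{2M}E_r/\|E_r\|$
\Else
\State $v=\cO_H\big(-\clip_{C_H}(\nabla^2f(x;\cdot))/C_H,\ 3\gamma/(4C_H)\big)$
\If{$v=\bot$} \Return $x$\EndIf
\State $x\gets x\pm\frac\gamma\rho v$, with a fresh uniform sign
\EndIf
\EndWhile
\State \Return $x_0$ \Comment{also returned if an oracle aborts}
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:main}, the point $y_i$ is the anchor at scale $\ell_i$, and $E_i$ estimates $\nabla F(y_i)$.

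\begin{lemma}\label{lem:oracles}
Algorithm~\ref{alg:main} never exceeds the budget of an oracle. Under Assumption~\ref{as:main}, with probability at least $19/20$, no oracle aborts and the following hold in every iteration:
\begin{enumerate}
\item[(a)] $\|E_r-\nabla F(x)\|\le\alpha/4$;
\item[(b)] if $\cO_H$ returns a vector $v$, then $v^\top\nabla^2F(x)v\le-\gamma/2$;
\item[(c)] if $\cO_H$ returns $\bot$, then $\nabla^2F(x)\succeq-\gamma I$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:utility}
Algorithm~\ref{alg:main} is $\psi$-zCDP. Under Assumption~\ref{as:main}, it returns an $\alpha$-SOSP with probability at least $9/10$.
\end{proposition}

It remains to count the samples.

\begin{lemma}\label{lem:size}
Algorithm~\ref{alg:main} uses $\TO(n_\alpha)$ samples, where
\[
n_\alpha=\frac{G^2}{\alpha^2}+\sqrt{\frac d\psi}\,\Bigg[\Big(\frac G\alpha\Big)^{p'}+\frac{\sqrt{BM}}\alpha\Big(\frac G\alpha\Big)^{p'-\frac{p'}{2q'}}+\Big(\frac M{\sqrt{\rho\alpha}}\Big)^{q'}\Big(\frac{B^{1/2}\rho^{1/4}}{\alpha^{3/4}}+\frac M{\sqrt{\rho\alpha}}\Big)\Bigg].
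\]
\end{lemma}

Repeating the algorithm and choosing privately among the results gives the main theorem.

\begin{theorem}\label{thm:main}
Let $\psi\in(0,1]$, $\omega\in(0,\frac12)$ and $0<\alpha\le\min\{G,M^2/\rho\}$. There is a $\psi$-zCDP algorithm that uses $n=\TO(n_\alpha)$ samples and time $\operatorname{poly}(n,d)$. Under Assumption~\ref{as:main}, it returns an $\alpha$-SOSP of $F$ with probability at least $1-\omega$. The hidden factor is polylogarithmic in $1/\omega$ and does not depend on $\psi$.

In particular, let $\eps\le1$ and $0<\delta\le1/e$, and regard $B,G,M,\rho$ as constants. Then there is an $(\eps,\delta)$-DP algorithm that attains
\[
\alpha=\TO\Big(\frac1{\sqrt n}+\Big(\frac{\sqrt{d\ln(1/\delta)}}{n\eps}\Big)^{\theta}\Big),
\qquad \frac1\theta=p'+\max\Big\{0,\;1-\frac{p'}{2q'}\Big\}.
\]
\end{theorem}

\begin{remark}
Take $f(x;(a,y))=h(\langle a,x\rangle,y)$, where $h$ and its first three derivatives in the first argument are bounded. Suppose $\E\|a\|^s=O(1)$ for some $s\ge4$. Then Assumption~\ref{as:main} holds with $p=s$ and $q=s/2$, which gives $\theta=\frac23(1-\frac1s)$. So any moment of the features beyond the fourth suffices to improve both terms of \eqref{eq:old}.
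\end{remark}

Appendix~\ref{app:other} treats pure DP and proves the lower bounds.

\section{Discussion}

Worst-case bounds on the sample losses are not needed to find second-order stationary points privately. Moment bounds suffice, and with enough moments the rate is better than the one previously published for bounded derivatives.

We leave three questions open. The first is whether $\theta$ is optimal when $2/p-1/q<1$. Our lower bound comes from mean estimation and does not see the length of the descent path. The second is how much of \eqref{eq:new} survives when the number of oracle calls must be nearly linear in $n$. The third is whether the Hessian moment can be dropped altogether, which would cover ReLU networks with a smooth population loss.

\appendix

\section{Omitted Proofs of Subsection~\ref{sec:reuse}}\label{app:reuse}

\subsection{Proof of Lemma~\ref{lem:test}}

Continue the recursion to time $T$ without stopping, and work in an eigenbasis of $A$. Every coordinate of every $u_t$ is then a centered Gaussian.

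A coordinate with eigenvalue $-a<0$ has variance at most $\sigma^2\sum_{i\ge0}(1-a/5)^{2i}\le5\sigma^2/a$. With probability at least $1-\zeta/2$, each of these at most $DT$ Gaussians has square at most $2\ln(4DT/\zeta)$ times its variance. On this event,
\[
u_t^\top Au_t\ge-10D\sigma^2\ln(4DT/\zeta)=-\tau\qquad\text{for all }t\le T.
\]
A returned vector is $u_t/\|u_t\|$ with $\|u_t\|\ge1$, so it satisfies $v^\top Av\ge-\tau$.

Now suppose that $A$ has an eigenvalue above $\tau$. The corresponding coordinate of $u_T$ has standard deviation at least $\sigma(1+\tau/5)^{T-1}$. This is at least $2/\zeta$ when $c_0$ is large. Hence $\Pr[\|u_T\|<1]\le\zeta/2$, which bounds the probability of returning $\bot$.

Each executed step has $\|u_{t-1}\|<1$, so it has sensitivity at most $\Delta/5$. By Lemma~\ref{lem:zcdp}, the privacy parameter is $T\Delta^2/(50\sigma^2)=\TO(D\Delta^2/\tau^2)$. \qed

\subsection{Proof of Lemma~\ref{lem:progress}}

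We first construct reference weights that undo the dependence between a sample and the view.

\begin{lemma}\label{lem:ref}
Let $V$ be a $\psi_0$-zCDP output of i.i.d.\ samples, where $\psi_0\le1/8$. Let $z$ be one of the samples, let $z'\sim\cP$ be independent of everything, and put $\delta_0=e^{-1/(20\psi_0)}$. There is $w^*=w^*(z,V)\in[0,2]$ with
\[
\E(1-w^*)^2\le\min\{1,4\,\MI(z;V)\}
\]
such that, whenever $|\Psi(\cdot,V)|\le\Lambda(V)$,
\begin{align}
\big|\E[w^*\Psi(z,V)]-\E\Psi(z',V)\big|&\le\sqrt{\delta_0\E\Lambda^2},\label{eq:ref1}\\
\E\Psi(z,V)&\le2\,\E\Psi(z',V)+\sqrt{\delta_0\E\Lambda^2}\qquad\text{if }\Psi\ge0.\label{eq:ref2}
\end{align}
\end{lemma}

\begin{proof}
Let $\mu$ and $\mu'$ be the laws of $(z,V)$ and $(z',V)$. Given the first coordinate, the two laws of $V$ are mixtures, with the same weights, of output laws on neighboring datasets. The functional $(P,P')\mapsto\int(dP)^s(dP')^{1-s}$ is jointly convex for $s>1$. So the R\'enyi divergence of order $s$ between $\mu$ and $\mu'$ is at most $s\psi_0$ in both directions.

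Put $u=d\mu'/d\mu$ and $s=1/(4\psi_0)\ge2$. By Markov's inequality,
\[
\max\big\{\mu'(u>2),\ \mu(u<\tfrac12)\big\}\le\exp\big((s-1)(s\psi_0-\ln2)\big)\le\delta_0 .
\]
Take $w^*=\min\{u,2\}$. Then $\E_{\mu'}\Psi-\E_\mu[w^*\Psi]=\E_{\mu'}[(1-2/u)_+\Psi]$, and Cauchy--Schwarz gives \eqref{eq:ref1}. For $\Psi\ge0$ we have $\E_\mu\Psi\le2\E_{\mu'}\Psi+\E_\mu[\Psi\mathbf 1\{u<\frac12\}]$, which gives \eqref{eq:ref2}.

Finally, $\MI(z;V)=\E_\mu[u-1-\ln u]$, and $u-1-\ln u\ge(\min\{u,2\}-1)^2/4$ for every $u>0$.
\end{proof}

Index the corrections by $t$. Correction $t$ acts on pair $j_t$ with the function $\phi_t$. Define
\[
\eta_{tj}=\begin{cases}\eta&j=j_t,\\-\eta/2&j=j_t+1,\\0&\text{otherwise,}\end{cases}
\qquad \Psi_j=\sum_t\eta_{tj}\phi_t,\qquad \Xi_j=\sum_t\eta_{tj}^2\phi_t^2 .
\]
The functions $\Psi_j$ and $\Xi_j$ are determined by $V$. The two step sizes are chosen so that
\begin{equation}\label{eq:cancel}
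\sum_j2^j\Psi_j\equiv0 .
\end{equation}
We have $|\phi_t|\le\|a_t\|\|b_t\|$ and $\eta\le1$. So $\Psi_j$ and $\Xi_j$ have envelopes $\Lambda(V)$ with $\sqrt{\E\Lambda^2}=O(KD^2)$. Below, $e_0$ denotes a quantity of order $2^JKD^2\sqrt{\delta_0}$.

Fix $z\in S_j$, and let $w^*$ be its reference weight. Let $w_{tj}$ be the weight function of block $j$ just before correction $t$. Projection onto $[0,2]$ does not increase the distance to $w^*$. Expanding the squared distance and telescoping gives
\begin{equation}\label{eq:ogd}
\sum_t\eta_{tj}\phi_t(z)w_{tj}(z)\le w^*\Psi_j(z)+\tfrac12(1-w^*)^2+\tfrac12\Xi_j(z).
\end{equation}
This holds for every outcome, so it does not matter that $w^*$ depends on the whole view. Multiply \eqref{eq:ogd} by $2^j/m$, sum over $j$ and $z\in S_j$, and take expectations. We bound the four resulting terms.

\emph{The left side.} Correction $t$ contributes $2^{j_t}\eta\,a_t^\top(A_{j_t}-A_{j_t+1})b_t/\lambda^2$. Condition on the data and on everything before $(a_t,b_t)$ is drawn. The conditional mean is $2^{j_t}\eta\,s\,v^\top(A_{j_t}-A_{j_t+1})v$. It is at least $2^{j_t}\eta\tau$ if the check succeeded, and at least $-4\cdot2^{j_t}\eta$ in any case. The expected number of failed checks is at most $N\zeta$. So the left side is at least $\eta\tau Z-5\cdot2^JN\zeta$.

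\emph{The terms $w^*\Psi_j$.} By \eqref{eq:ref1} and \eqref{eq:cancel}, they total at most $\E\big[\cP\sum_j2^j\Psi_j\big]+e_0=e_0$.

\emph{The terms $\frac12(1-w^*)^2$.} The samples are independent, so $\sum_{z\in S_j}\MI(z;V)\le\MI_j$. These terms total at most $\frac12\sum_j2^j\min\{1,4\MI_j/m\}$.

\emph{The terms $\frac12\Xi_j$.} For fixed $Q$, $v$ and $z$,
\[
\E_{a,b}\,\phi(z)^2=(v^\top Q(z)v)^2+\frac{2\|Q(z)v\|^2}{\lambda^2}+\frac{\operatorname{tr}Q(z)^2}{\lambda^4}.
\]
Since $\cP Q^2\preceq\nu I$ and $\lambda^4=D$, we get $\E_{a,b}\,\cP\phi^2\le4\nu$. Also $\sum_j2^j\eta_{tj}^2=\frac32\,2^{j_t}\eta^2$. By \eqref{eq:ref2}, these terms total at most
\[
\sum_j2^j\,\E[\cP\Xi_j]+e_0\le6\nu\eta^2Z+e_0=\tfrac12\eta\tau Z+e_0 .
\]

Combining the four bounds and using $\eta\tau=1/R$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:info}}

Draw in advance the noise for all $N$ possible calls of $\Test$. Let $W$ consist of this noise, the analyst's coins, and all blocks other than $S_j$. Then $W$ is independent of $S_j$. So for any conditional law $\mathcal R(\cdot\mid W)$ on views,
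\[
\MI_j\le\MI(S_j;V\mid W)\le\E\,\mathrm{KL}\big(\mathrm{Law}(V\mid S_j,W)\,\big\|\,\mathcal R(\cdot\mid W)\big).
\]
Given $S_j$, $W$ and the earlier part of the view, the result of each call of $\Test$ is determined. The only remaining randomness is in the pairs $(a,b)$.

Let $j\ge2$. The only calls that read $S_j$ are the checks of pairs $j-1$ and $j$. We define $\mathcal R$ by running Algorithm~\ref{alg:reuse} with these checks replaced by coin flips. With probability $\pi=1/(2^{J+2}N)$, such a check triggers a correction with $(a,b)\sim\cN(0,I_{2D})$. Otherwise it triggers none. All other steps are unchanged, and they contribute zero to the chain rule for the divergence.

A replaced check with no correction contributes $\ln\frac1{1-\pi}\le2\pi$. A replaced check with a correction contributes
\[
\ln\frac1\pi+\frac{\|\lambda v\|^2+\|s\lambda v\|^2}2=\ln\frac1\pi+\sqrt D=\chi .
\]
Summing gives $\MI_j\le\chi\E[K_{j-1}+K_j]+2\pi N$, as claimed.

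For $j=1$, the answers read $S_1$ as well. If $D=1$, an answer lies in $\{\bot,1,-1\}$. We let $\mathcal R$ draw it uniformly, which adds $\ln3$ per query. \qed

\subsection{Proof of Theorem~\ref{thm:reuse}}

Choose $\zeta\le\omega/N$ and $\psi_0\le\min\{\psi,1/8\}$ so that the $O(\cdot)$ term in Lemma~\ref{lem:progress} is at most $1$. This is possible with $\ln(1/\zeta)=\TO(1)$ and $1/\psi_0=\TO(1/\psi)$.

\emph{Privacy.} The queries and weight functions are computed from earlier outputs of $\Test$ and from independent randomness. Given these, replacing one sample changes a single $A_j$, by at most $4/m$ in spectral norm. By Lemmas~\ref{lem:test} and~\ref{lem:zcdp}, the whole interaction, including $V$, is $\TO(ND/(m\tau)^2)$-zCDP.

We take the least $m$ for which this parameter is at most $\psi_0$ and
\[
m\ge24R\chi,\qquad m\ge R\ln(2Dk/\omega).
\]
By \eqref{eq:params}, $N=\TO(k^*/\omega)$ and $R\chi=\TO(\sqrt D\nu/\beta^2)$. Hence $Jm$ obeys the stated bound.

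\emph{Corrections are rare.} We have $\sum_j2^j\E[K_{j-1}+K_j]=3Z$ and $\sum_j2^j2^{-J-1}\le1$. Also $\frac{4R}m(3\chi Z+1)\le Z/2+1$. Insert Lemma~\ref{lem:info} into Lemma~\ref{lem:progress}.
\begin{itemize}
\item If $D>1$, bound the minimum for $j=1$ by $1$. This gives $Z\le2R+Z/2+2$.
\item If $D=1$, the answers add $8Rk\ln3/m\le k$. This gives $Z\le k+Z/2+2$.
\end{itemize}
The cap $K$ makes $Z$ finite, and $R\ge1$. So $Z\le Z_0$ in both cases.

By Markov's inequality, the algorithm aborts with probability at most $Z_0/K\le\omega$. By the choice of $J$,
\[
\Pr[K_{J-1}>0]\le\frac{2Z_0}{2^J}\le\omega,\qquad \MI_J\le\frac{2\chi Z_0+1}{2^J}\le\omega^2 .
\]

\emph{The last block is accurate.} Consider the event that some query satisfies $\|\frac1m\sum_{z\in S_J}Q(z)-\cP Q\|>\tau$. It is determined by $(S_J,V)$. If $S_J$ and $V$ were independent, it would have probability at most $\omega$, by Lemma~\ref{lem:bern} and $\tau\le\nu$. By Pinsker's inequality, its true probability is at most $2\omega$.

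\emph{Conclusion.} Every matrix passed to $\Test$ has norm at most $5$. So some test fails with probability at most $N\zeta\le\omega$. Exclude all the events above, whose total probability is at most $5\omega$. Then $w_J\equiv1$, and $\|A_J-\cP Q\|\le\tau$ for every query. When a query is answered, all checks have just returned $\bot$, so $\|A_j-A_{j+1}\|\le3\tau$ for every $j$. Thus $\|A_1-\cP Q\|\le(3J-2)\tau$. The final test adds at most $\tau$, and $3J\tau=\beta$. \qed

\section{Proofs of Subsection~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:vector}}

Rescale so that $C=1$, and pad with zeros so that $d$ is a power of two. Let $U$ be the $d\times d$ Hadamard matrix with entries $\pm1$. Choose $h=\TO(1)$, $h\ge1$, with $2\sqrt d\,e^{-h^2/2}\le\omega\xi/(3dk)$.

For each query $X$, draw a fresh diagonal matrix $\Delta$ of uniform signs and put
\[
Y(z)=U\Delta X(z),\qquad Q_i(z)=\clip_{\|X(z)\|}\big(Y_i(z)/h\big),\qquad 1\le i\le d .
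\]
Then $|Q_i|\le\|X\|\le1$, and $\cP Q_i^2\le\cP\|X\|^2$.

By Hoeffding's inequality, $|Y_i(z)|>h\|X(z)\|$ has probability at most $2e^{-h^2/2}$ over $\Delta$. Also $|Y_i(z)|\le\sqrt d$. Hence $\E_\Delta\,\cP|Y_i-hQ_i|\le\omega\xi/(3dk)$. By Markov's inequality and a union bound, with probability at least $1-\omega$ we have $|\cP Y_i-h\cP Q_i|\le\xi/3$ for all queries and all $i$.

We estimate each $\cP Q_i$ by bisection. We use one copy of Algorithm~\ref{alg:reuse} with
\[
D=1,\qquad\beta=\frac{\xi}{3h},\qquad\nu=\max\{\beta,\min\{1,\Sigma\}\}.
\]
Start from $[c_-,c_+]=[-1,1]$ and ask $(Q_i,c)$ at the midpoint $c$. Set $c_+=c$ if the answer is $\bot$, and $c_-=c$ otherwise. Correct answers preserve $c_--\beta\le\cP Q_i\le c_++\beta$. After $\lceil\log_2(1/\beta)\rceil$ rounds, the midpoint is within $2\beta$ of $\cP Q_i$.

Multiplying by $h$ gives a vector $\hat Y$ with $\|\hat Y-\cP Y\|_\infty\le\xi$. We answer $\frac1d\Delta U^\top\hat Y$. Since $U^\top U=dI$, the error is $\|\hat Y-\cP Y\|/\sqrt d\le\xi$. There are $\TO(dk)$ scalar queries in all. Theorem~\ref{thm:reuse} now gives the privacy, the sample size and the failure probability. \qed

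\subsection{Proof of Lemma~\ref{lem:oracles}}

\emph{Budgets.} After the first iteration, a call to $\cO_i$ happens only if the path has covered more than $\ell_i$ since $y_i$ was last set. Each such call sets $y_i$ again, so these stretches of the path are disjoint. Calls are made only while the total length is at most $L$. Hence there are at most $1+L/\ell_i$ of them. Consecutive calls to $\cO_H$ are separated by a step of length $\gamma/\rho$, so there are at most $1+\rho L/\gamma$.

\emph{Second moments.} Before clipping, every vector query $X$ has $\|X\|_{L^{\bar p}}\le2G$. Therefore
\[
\cP\|\clip_{C_i}X\|^2\le C_i^{2-\bar p}\,\cP\|X\|^{\bar p}\le\Sigma_i .
\]
For the Hessian queries, $(\clip_{C_H}H)^2\preceq H^2$ gives $\cP Q^2\preceq\nu I$.

The oracles hold independent data. For each oracle, the rest of the algorithm is thus an analyst, whose coins include the other oracles' data. So all oracles answer correctly, except with probability $6(r+2)\omega_0=1/20$. Assume from now on that they do.

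\emph{Gradients.} Suppose $\cO_i$ is called with $i\ge1$. The minimality of $i$ gives $\|x-y_{i-1}\|\le\ell_{i-1}$. By \eqref{eq:mss}, the unclipped query has $L^q$ norm at most $M\ell_{i-1}$. For $i=0$, it has $L^p$ norm at most $G$. In both cases Lemma~\ref{lem:clip} bounds the clipping bias by $\xi$, so each call adds an error of at most $2\xi$.

By induction over the iterations, $\|E_i-\nabla F(y_i)\|\le2(i+1)\xi$ for all $i$. When $E_r$ is used, $\|x-y_r\|\le\ell_r$. Hence
\[
\|E_r-\nabla F(x)\|\le2(r+1)\xi+M\ell_r\le\alpha/4 .
\]

\emph{Curvature.} Multiply the query by $C_H$. The threshold becomes $3\gamma/4$ and the oracle's error becomes $\gamma/8$. The clipping bias is at most $\gamma/8$ by Lemma~\ref{lem:clip}. So a returned vector has $-v^\top\nabla^2F(x)v\ge\gamma/2$, and the answer $\bot$ implies $\lambda_{\max}(-\nabla^2F(x))\le\gamma$. \qed

\subsection{Proof of Proposition~\ref{prop:utility}}

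Each sample is read by one oracle only. On every dataset, the queries to that oracle respect its norm bound and its budget. The rest of the algorithm acts as its analyst, so the output is $\psi$-zCDP.

Let $x_t$ be the $t$-th iterate, and let $L_t$ be the length of the path up to it. Put
\[
\Phi_t=F(x_t)-\inf F+\frac\alpha{12}L_t .
\]
Let $t^*$ be the first $t$ at which one of the following happens:
\begin{enumerate}
\item[(1)] $\Phi_t>20B$;
\item[(2)] an oracle aborts at $x_t$, or one of (a)--(c) in Lemma~\ref{lem:oracles} fails there;
\item[(3)] $\cO_H$ returns $\bot$ at $x_t$.
\end{enumerate}
Since $L_t>L$ implies (1), the time $t^*$ is bounded, and the algorithm does not stop before it.

Whether $t<t^*$ is decided before the sign of step $t$ is drawn. By Lemma~\ref{lem:descent}, $\Phi_{\min\{t,t^*\}}$ is a nonnegative supermartingale with $\Phi_0\le B$. Hence (1) holds at $t^*$ with probability at most $1/20$. By Lemma~\ref{lem:oracles}, (2) has probability at most $1/20$.

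In the remaining case, the algorithm returns $x_{t^*}$, and (a) and (c) hold there. Since $\|E_r\|\le3\alpha/4$ at that point, it is an $\alpha$-SOSP. \qed

\subsection{Proof of Lemma~\ref{lem:size}}

The quantities $r$, $\alpha/\xi$ and $1/\omega_0$ are all $\TO(1)$. We chose $\ell_0$ so that $(M\ell_0/\alpha)^{q'}=(G/\alpha)^{p'}$. Hence, for every $0\le i\le r$,
\[
1\le\frac{C_i}\xi=\TO\Big(2^{-iq'}\Big(\frac G\alpha\Big)^{p'}\Big),\qquad
k_i=O\Big(1+2^i\,\frac{BM}{\alpha^2}\Big(\frac G\alpha\Big)^{-p'/q'}\Big).
\]
As $q'\ge1$, the privacy term of Lemma~\ref{lem:vector} for $\cO_i$ is at most
\[
\TO\Bigg(\sqrt{\frac d\psi}\,\bigg[\Big(\frac G\alpha\Big)^{p'}+\frac{\sqrt{BM}}\alpha\Big(\frac G\alpha\Big)^{p'-\frac{p'}{2q'}}\bigg]\Bigg).
\]
The sampling term is $\Sigma_i/\xi^2=(2G/\xi)^{\bar p}(C_i/\xi)^{2-\bar p}$. For $p\ge2$ this is $\TO(G^2/\alpha^2)$. For $p<2$ it is $\TO((G/\alpha)^{p'})$, because $p+p'(2-p)=p'$.

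For $\cO_H$ we have
\[
\frac1\beta=\Big(\frac{8M}\gamma\Big)^{q'},\qquad \frac\nu{\beta^2}=\frac{64M^2}{\gamma^2},\qquad k_H=O\Big(1+\frac{B\sqrt\rho}{\alpha^{3/2}}\Big).
\]
The privacy term of Theorem~\ref{thm:reuse} gives the last part of $n_\alpha$. It dominates the sampling term $\sqrt dM^2/\gamma^2$, because $q'\ge1$, $\gamma\le M$ and $\psi\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{High probability.} Run Algorithm~\ref{alg:main} on $\lceil\log_{10}(2/\omega)\rceil$ disjoint parts of the data. With probability at least $1-\omega/2$, one of the outputs is an $\alpha$-SOSP.

Let $C$ and $C'$ be the levels from Lemma~\ref{lem:clip} that give bias $\alpha/3$ for gradients and bias $\gamma/6$ for Hessians. On a further part $S$ of the data, compute for each output $x$ the two numbers
\[
\Big\|\frac1{|S|}\sum_{z\in S}\clip_C\nabla f(x;z)\Big\|,\qquad
\lambda_{\min}\Big(\frac1{|S|}\sum_{z\in S}\clip_{C'}\nabla^2f(x;z)\Big).
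\]
Their sensitivities are $2C/|S|$ and $2C'/|S|$. Release all of them with Gaussian noise, at a total privacy cost of $\psi$.

The outputs are independent of $S$, so Lemma~\ref{lem:bern} bounds the sampling errors. For a vector $X$ we apply it to the matrix $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$, whose square is at most $\|X\|^2I$. The second moments are bounded as in the proof of Lemma~\ref{lem:oracles}. Thus a part of size
\[
|S|=\TO\Big(\frac{G^2}{\alpha^2}+\frac{M^2}{\gamma^2}+\frac{(G/\alpha)^{p'}+(M/\gamma)^{q'}}{\sqrt\psi}\Big)=\TO(n_\alpha)
\]
suffices for the following. With probability at least $1-\omega/2$, the released numbers are within $\alpha$ of $\|\nabla F(x)\|$ and within $\gamma/2$ of $\lambda_{\min}(\nabla^2F(x))$.

Return the first output whose released norm is at most $2\alpha$ and whose released eigenvalue is at least $-3\gamma/2$. Return $x_0$ if there is none. An $\alpha$-SOSP passes this test, and any point that passes is a $4\alpha$-SOSP. Running the procedure with $\alpha/4$ in place of $\alpha$ gives the utility claim. The parts are disjoint, so the procedure is $\psi$-zCDP.

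\emph{Time.} The number of iterations, all query budgets, and the quantities $N$ and $T$ of each oracle are polynomial in $n$ and $d$. The weights need to be stored only at the samples.

\emph{The rate.} By Lemma~\ref{lem:zcdp}, the choice $\psi=\eps^2/(9\ln(1/\delta))$ gives $(\eps,\delta)$-DP. The powers of $1/\alpha$ in the bracket of $n_\alpha$ are
\[
p',\qquad 1+p'-\frac{p'}{2q'},\qquad \frac{q'}2+\frac34,\qquad \frac{q'}2+\frac12 .
\]
Since $p'\ge1$, the second is at least $2-\frac1{2q'}$. This is at least the third, because $q'+1/q'\le5/2$ for $1\le q'\le2$. So the largest power is $1/\theta$, and
\[
n_\alpha=O\big(\alpha^{-2}+\sqrt{d/\psi}\,\alpha^{-1/\theta}\big).
\]
Solving for $\alpha$ gives the stated rate. If the solution exceeds the constant $\min\{G,M^2/\rho\}$, we return $x_0$, which is a $\max\{G,M^2/\rho\}$-SOSP. \qed

\section{Other Results}\label{app:other}

We first remove $\delta$. The method is to round the output and mix it with a uniform point. This is a known device; see \citet{LWMW25}.

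\begin{corollary}\label{cor:pure}
Let $\eps\le1$ and $\omega\le1/e$, and regard $B,G,M,\rho$ as constants. There is a polynomial-time $(\eps,0)$-DP algorithm that, under Assumption~\ref{as:main} and with probability at least $1-2\omega$, returns an $\alpha$-SOSP with
\[
\alpha=\TO\Big(\frac1{\sqrt n}+\Big(\frac d{n\eps}\Big)^\theta\Big).
\]
\end{corollary}

\begin{proof}
On every dataset, the output in Theorem~\ref{thm:main} lies within $960B/\alpha$ of $x_0$. Cover the cube around this ball by a grid $\mathcal X$, fine enough that rounding moves a point by at most $\min\{\alpha/M,\gamma/\rho\}$. Then $\ln|\mathcal X|=\TO(d)$, and rounding turns an $\alpha$-SOSP into a $4\alpha$-SOSP.

Run the theorem with $\delta=\eps\omega/|\mathcal X|$ and round the output. With probability $\omega$, replace the result by a uniform point of $\mathcal X$. Let $P$ and $P'$ be the laws of the rounded output on two neighbors. For every $x\in\mathcal X$,
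\[
(1-\omega)P(x)+\frac\omega{|\mathcal X|}
\le e^\eps(1-\omega)P'(x)+\frac{(1+\eps)\omega}{|\mathcal X|}
\le e^\eps\Big((1-\omega)P'(x)+\frac\omega{|\mathcal X|}\Big).
\]
This is pure DP. The rate follows from $\ln(1/\delta)=\TO(d)$.
\end{proof}

Now let $2/p-1/q\ge1$, which is the same as $p'\ge2q'$. Then $p\le2$ and $\theta=1-1/p\le1/2$, so the privacy term dominates $n^{-1/2}$. The next proposition matches that term. It adapts the fingerprinting method \citep{BUV14,DSSUV15} and the packing argument of \citet{BD14}.

\begin{proposition}\label{prop:lower}
Let $p\in(1,2]$, $q\in[2,\infty]$, $\eps\le1$ and $0\le\delta\le1/n$. Put $\kappa=\sqrt d/(n\eps)$ if $\delta>0$ and $\kappa=d/(n\eps)$ if $\delta=0$, and suppose $\kappa\le1$. For every $(\eps,\delta)$-DP algorithm there is an instance of Assumption~\ref{as:main} with $B=M=1$ and $G=\rho=3$ on which the output $x$ satisfies
\[
\Pr\big[\|\nabla F(x)\|>\kappa^{1-1/p}/500\big]>1/100 .
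\]
\end{proposition}

\begin{proof}
Let $h(x)=\sqrt{1+\|x\|^2}$, $f(x;z)=h(x)-\langle z,x\rangle$ and $x_0=0$. Along any unit-speed line, $|h'|\le1$, $0\le h''\le1$ and $|h'''|=3|h'h''|/h\le3$. So the assumption holds whenever $\|\E z\|\le1$ and $\|z\|_{L^p}\le2$.

We have $\nabla F(x)=\nabla h(x)-\E z$. Suppose the proposition fails. Then on every such distribution, the private estimate $\hat\mu=\nabla h(x)$ is within $\kappa^{1-1/p}/500$ of $\E z$ with probability at least $0.99$.

Put $\pi=\kappa/20$ and $a=\pi^{1-1/p}/10$. Then $\kappa^{1-1/p}/500\le a/10$. Let $b_1,\dots,b_n$ be independent Bernoulli variables of mean $\pi$.

\emph{The case $\delta>0$.} Draw $u,g_1,\dots,g_n\sim\cN(0,I/d)$ independently, and let $z_i=\frac a\pi b_i(u+g_i)$. Given $u$, the samples are i.i.d.\ with mean $au$, and $\|z\|_{L^p}\le(\|u\|+1)/10$. So the instance is admissible when $\|u\|\le10$, which has probability at least $0.99$.

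Let $y=\hat\mu/\|\hat\mu\|$, with $y=0$ if $\hat\mu=0$. Outside an event of probability $0.02$, we have $\|\hat\mu/a-u\|\le0.1$, and hence $\langle y,u\rangle\ge\|u\|-0.2$. Also $\E\|u\|\ge\E\|u\|_1/\sqrt d>0.79$ and $\E\|u\|^2=1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:corr}
\E\langle y,u\rangle\ge0.79-0.2-2\sqrt{0.02}>0.3 .
\end{equation}

Given the data, $u$ and $\sum_ib_ig_i$ have the same conditional mean, namely $\sum_ib_i(u+g_i)/(1+\sum_ib_i)$. Therefore $\E\langle y,u\rangle=\sum_i\E[b_i\langle y,g_i\rangle]$.

Let $y^{(i)}$ be the output when $z_i$ is replaced by $0$. It is independent of $(b_i,g_i)$. Apply privacy to the positive and negative parts of $\langle y,g_i\rangle$, conditionally on $u$ and all the $b_j,g_j$. Averaging gives
\[
\E[\langle y,g_i\rangle\mid b_i=1]
\le\E\langle y^{(i)},g_i\rangle+(e^\eps-1)\,\E|\langle y^{(i)},g_i\rangle|+2\delta\,\E\|g_i\|
\le\frac{2\eps}{\sqrt d}+2\delta .
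\]
Since $\delta\le1/n\le\eps/\sqrt d$, we get $\E\langle y,u\rangle\le4n\pi\eps/\sqrt d=0.2$. This contradicts \eqref{eq:corr}.

\emph{The case $\delta=0$.} By volume, the unit ball contains $2^d$ points at pairwise distance at least $1/2$. For each such point $u$, let $z_i=\frac a\pi b_iu$. This instance is admissible and has mean $au$.

By Markov's inequality, with probability at least $0.9$ at most $d/(2\eps)$ samples are nonzero. So some dataset with at most $d/(2\eps)$ nonzero samples gives $\|\hat\mu-au\|\le a/10$ with probability at least $0.98$. By group privacy, this event has probability at least $0.98e^{-d/2}$ on the all-zero dataset. The $2^d$ events are disjoint, and $0.98\,(2/\sqrt e)^d>1$. This is a contradiction.
\end{proof}

\end{document}
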